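\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{assumption}[theorem]{\indent Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{A Nested Extrapolation Term with Nearly $O(1/k)$ Rate for Nonsmooth Convex Multiobjective Optimization in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} We construct a deterministic proximal gradient method for convex composite multiobjective problems by nesting an accelerated scheme inside itself. All its extrapolation coefficients are fixed in advance. For every $\eta>0$ they can be chosen so that, with an inexact $(\delta,L)$-oracle in dimension $n$ and initial distance $R$, the error after $N$ steps is at most a constant times $N^{\eta}(LR^2/N^2+C_\eta^n\delta)$. Thus the linear accumulation of errors, which acceleration forces in high dimension, can be avoided in every fixed dimension by changing only the coefficients. When the linearized parts of the objectives are merely Lipschitz, ordinary subgradients give the rate $O(k^{-1+\eta})$ in fixed dimension, with no smoothing function. The exponent $1$ is optimal among methods with predetermined nonnegative output weights. For a single Lipschitz objective that separates over unknown orthogonal blocks of bounded size, the rate holds uniformly in $n$.

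\section{Introduction}

Many decision problems have several conflicting objectives, and one then seeks a point at which they cannot all be improved together. We study the composite problem
\begin{equation}\label{mop}
(MOP)\qquad \min_{x\in\R^n}F(x)\equiv(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x))^T,
\end{equation}
where each $f_i:\R^n\to\R$ is convex and each $g_i:\R^n\to\R\cup\{\infty\}$ is closed, proper and convex. The algorithms linearize $f_i$ and keep $g_i$ in the subproblem.

For smooth $f_i$, Tanabe et al.\ \cite{TFY} proved an $O(1/k^2)$ rate for a multiobjective FISTA. Other extrapolation coefficients were studied by Sonntag and Peitz \cite{SP} and by Zhang and Yang \cite{ZY}. Huang \cite{H} combined the term
\begin{equation}\label{two}
y_k=x_k+\frac{k+\alpha-4}{k+\alpha-1}(x_k-x_{k-1})
\end{equation}
with a predetermined sequence of step sizes.

For nonsmooth $f_i$, the usual route to acceleration is a smoothing function with parameter $\mu$, whose gradient has a Lipschitz constant of order $1/\mu$. Steps of order $\mu$ then give the rate $O(1/k)$, up to logarithms \cite{N05,BW}. Algorithm 2 of \cite{H} attempts more: its smoothing parameter tends to zero while its step size does not. The descent inequality used in its analysis is therefore unavailable for large $k$, and we do not use the rate stated there. That algorithm does, however, raise a basic question. \emph{Can predetermined extrapolation give the rate of the smoothing method when the smoothing is far too fine for the step size, or is absent?}

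In high dimension it cannot. No method using $N$ subgradients has worst-case error of order better than $N^{-1/2}$ when $n>N$ \cite{NY}, and methods with fixed coefficients attain the exact dimension-free optimum \cite{DT}. Devolder, Glineur and Nesterov \cite{DGN} deduced that a dimension-free bound $O(LR^2N^{-p}+N^q\delta)$ under an inexact oracle requires $q\ge p-1$. Low dimension does not rescue \eqref{two}: it accumulates an error of order $N\delta$ already on a quadratic in the plane (Proposition \ref{plane}).

We show that a different extrapolation term answers the question positively in every fixed dimension, up to an arbitrarily small loss in the exponent. Fix $\eta>0$, and let $R$ bound the distance from the initial point to a solution of the scalarized problem in Section 2.
\begin{itemize}
\item With a $(\delta,L)$-oracle, a complete run of $N$ steps has error at most $N^\eta(LR^2/N^2+C_\eta^n\delta)$ (Theorem \ref{main}). The coefficients do not depend on $n$ or $\delta$.
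\item For Lipschitz $f_i$, arbitrary subgradients give the rate $O(k^{-1+\eta})$ for fixed $n$. The bound improves on $k^{-1/2}$ for $n$ up to a small constant times $\ln k$ (Theorem \ref{nonsmooth}).
\item For one Lipschitz objective that separates over unknown orthogonal blocks, $n$ is replaced by the block size (Theorem \ref{blocks}).
\item With predetermined nonnegative output weights, no exponent larger than $1$ is possible, even for $n=m=1$ (Theorem \ref{lower}).
\end{itemize}
To our knowledge these results are new also for $m=1$. Their scope should be made clear. In fixed dimension, cutting-plane methods converge linearly by adapting to the observed subgradients \cite{NY}. The point of the first two results is that the high-dimensional barriers can be passed with no adaptation at all. The third applies also when $n$ is far larger than the number of steps, and we know of no earlier dimension-free bound better than $N^{-1/2}$ for that class. Our constants are very large, and we claim no practical advantage.

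Several ingredients are known. Accelerating an inexact proximal map goes back to G\"uler \cite{G}, and our certificates follow the relative error criteria of Solodov and Svaiter \cite{SS} and Monteiro and Svaiter \cite{MS}. The increasing regularization weights come from dual averaging \cite{N09}. The closest algorithms are the recursive methods of Kelner et al.\ \cite{K}, designed for smooth strongly convex functions on unknown orthogonal subspaces. What is new here is the control of the error. One level of the recursion can amplify it substantially only if a width of the distribution of the computed slopes matches the step size of that level. There are only $n$ widths, and amplification moves them out of the matching range.

\section{Preliminary Results}

Norms and inner products are Euclidean, and $a^+=\max\{a,0\}$. A point $x\in\operatorname{dom}F$ is weakly Pareto optimal if no $z$ satisfies $F_i(z)<F_i(x)$ for all $i$. The merit function
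$$u_0(x):=\sup_{z\in\R^n}\min_{i=1,\dots,m}[F_i(x)-F_i(z)]$$
is nonnegative and vanishes exactly at such points \cite{TFY}. Fix $x_0\in\operatorname{dom}F$. We use the scalarization of Pascoletti and Serafini \cite{PS},
$$\Phi(x):=\max_{i=1,\dots,m}[F_i(x)-F_i(x_0)].$$

\begin{assumption}\label{aR}
The function $\Phi$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, where $R>0$.
\end{assumption}

This holds for some $R$ whenever the level set $\{x:F(x)\le F(x_0)\}$ is bounded. We measure the error by $\mathcal E(x):=\Phi(x)-\Phi(x^*)$.

\begin{lemma}\label{merit}
Under Assumption \ref{aR}, every $x\in\operatorname{dom}F$ satisfies $u_0(x)\le\mathcal E(x)$ and $F_i(x)\le F_i(x_0)+\mathcal E(x)$ for all $i$.
\end{lemma}
\begin{proof}
Given $z$, take an index $i$ attaining the maximum in $\Phi(z)$. Then $F_i(x)-F_i(z)\le\Phi(x)-\Phi(z)\le\mathcal E(x)$. The second claim follows from $\Phi(x^*)\le\Phi(x_0)=0$.
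\end{proof}

We access the functions $f_i$ through the inexact oracle of \cite{DGN}.

\begin{assumption}\label{aO}
There are $L>0$ and $\delta\ge0$ such that each query $y\in\R^n$ returns affine functions $l_i(\cdot\,;y)$ with
$$0\le f_i(x)-l_i(x;y)\le\frac L2\|x-y\|^2+\delta\qquad\text{for all }x\in\R^n,\ i=1,\dots,m.$$
The answers may depend in any way on the earlier queries.
\end{assumption}

Tangent planes of functions with $L$-Lipschitz gradients satisfy this with $\delta=0$. Nonsmooth functions are treated in Section 5.

\section{A proximal gradient method with nested extrapolation}

For $h>0$, we use the subproblem of \cite{TFY,H}, with its reference point held at $x_0$:
\begin{equation}\label{sub}
p_h(y):=\arg\min_{z\in\R^n}\Big\{\psi_y(z)+\frac1{2h}\|z-y\|^2\Big\},\qquad
\psi_y(z):=\max_i\,[\,l_i(z;y)+g_i(z)-F_i(x_0)\,].
\end{equation}
Its solution is unique by strong convexity. Given an integer $M\ge800$, define for $0\le k\le M$ and $j\ge0$
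$$A_k=\frac{k(k+1)}2,\quad a_k=\frac{k}{A_M},\quad c_k=\frac{A_k}{A_M},\quad b_k=100(1+c_k),\quad \Lambda=\frac{A_M}{100},\quad h_j=\Lambda^jh.$$
For $1\le k\le M$ these numbers satisfy
\begin{equation}\label{weights}
\sum_{k=1}^Ma_k=1,\qquad M^{-2}\le a_k\le c_k\le1,\qquad c_k\le100\Lambda a_k^2 .
\end{equation}

\begin{algorithm}[H]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Proximal gradient method with nested extrapolation}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\operatorname{dom}F$, step size $h>0$, integers $M\ge800$ and $D\ge1$.
\ENSURE The first component of $\mathcal T_D(x_0)$, where the routine $\mathcal T_j(y)$ is as follows.
\IF{$j=0$}
\STATE Compute $z=p_h(y)$ and \textbf{return} $(z,(y-z)/h)$.
\ENDIF
\STATE Set $z_0=y$ and $s_0=0$.
\FOR{$k=1,\dots,M$}
\STATE $v_k=y-\dfrac{h_{j-1}}{b_k}s_{k-1}$, \quad $y_k=\dfrac{k-1}{k+1}z_{k-1}+\dfrac2{k+1}v_k$.
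\STATE $(z_k,w_k)=\mathcal T_{j-1}(y_k)$, \quad $s_k=s_{k-1}+kw_k$.
\ENDFOR
\RETURN $(z_M,s_M/A_M)$.
\end{algorithmic}
\end{algorithm}

The algorithm solves $N=M^D$ subproblems. Outside them it stores $O(D)$ vectors and performs $O(nN)$ arithmetic operations. Let $y^t$ and $x^t=p_h(y^t)$ be the center and the solution of the $t$-th subproblem, so that the output is $x^N$. The next statement shows that the recursion is just an extrapolation rule with fixed coefficients.

\begin{proposition}\label{fixed}
There are nonnegative numbers $H_{tt'}$ and $\theta_t$, depending only on $M$ and $D$, such that
$$y^t=x_0-\sum_{t'<t}H_{tt'}(y^{t'}-x^{t'}),\qquad x^N=x_0-\sum_{t=1}^N\theta_t(y^t-x^t).$$
\end{proposition}
\begin{proof}
Consider a call $(z,w)=\mathcal T_j(y)$. We claim that $hw$, $y-z$, and $y-y^t$ for each subproblem $t$ of the call, are nonnegative combinations of the residuals $y^{t'}-x^{t'}$ computed up to then in the call, with coefficients depending only on $M$ and $j$. This is clear for $j=0$. For the induction step, $y-v_k$ is such a combination of $hw_1,\dots,hw_{k-1}$, and $y-y_k$ is a convex combination of $y-z_{k-1}$ and $y-v_k$. Now use $y-z_k=(y-y_k)+(y_k-z_k)$, $y-y^t=(y-y_k)+(y_k-y^t)$ and $w=\sum a_kw_k$.
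\end{proof}

\section{Convergence Rate of Algorithm \ref{alg1}}

Throughout this section Assumption \ref{aO} holds and $h\le1/L$. All constants implied by $O(\cdot)$ are absolute. We take $M\ge M_0$, where $M_0\ge800$ is a sufficiently large absolute constant.

The calls made by the algorithm form a tree. A call of $\mathcal T_j$ has level $j$, and for $j\ge1$ it has $M$ children. To each call $(z,w)=\mathcal T_j(y)$ we attach an affine function $\ell\le\Phi$ with slope $w$. At level $0$ let $\ell(x)=\psi_y(z)+\ip{w}{x-z}$. The optimality condition of \eqref{sub} gives $w\in\partial\psi_y(z)$, so $\ell\le\psi_y\le\Phi$. At higher levels let $\ell=\sum_ka_k\ell_k$, where $\ell_k$ belongs to the $k$-th child. The \emph{defect} of the call is
\begin{equation}\label{defect}
X:=\Phi(z)-\ell(y)+\frac{h_j}4\|w\|^2+\frac1{4h_j}\|y-z\|^2 .
\end{equation}
At level $0$ we have $\Phi(z)\le\psi_y(z)+\frac L2\|y-z\|^2+\delta$, and hence
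\begin{equation}\label{leaf}
X\le\delta+\Big(\frac L2-\frac1h+\frac1{2h}\Big)\|y-z\|^2\le\delta .
\end{equation}
Our task is to bound the defect of the root.

Starting from any call, choose a random leaf by moving repeatedly to child $k$ with probability $a_k$. This randomness is used only in the analysis. Let $\ell_*$ be the affine function of that leaf and $\xi$ its slope, so that $\Ex\ell_*=\ell$ and $\Ex\xi=w$. The \emph{widths} of the call are
$$\omega_r:=\min\{\Ex\dist(\xi,V):V\subseteq\R^n\text{ a linear subspace},\ \dim V=r-1\},\qquad 1\le r\le n+1 .$$
Clearly $\omega_1\ge\dots\ge\omega_{n+1}=0$. A minimum of averages is at least the average of the minima, so the widths $\omega_{r,k}$ of the children satisfy
\begin{equation}\label{concave}
\sum_{k=1}^Ma_k\omega_{r,k}\le\omega_r .
\end{equation}
For a call with $X>0$ we also put $S_r:=h_j\omega_r^2/X$.

The next three propositions concern one call of level $j\ge1$. The substitution $x\mapsto y+\sqrt{h_{j-1}}\,x$ multiplies slopes by $\sqrt{h_{j-1}}$, divides step sizes by $h_{j-1}$, and preserves every $X$ and $S_r$. We may therefore assume in them that
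$$y=0,\qquad h_{j-1}=1,\qquad h_j=\Lambda .$$
Write $X_k$ for the defect of the $k$-th child, $d_k=y_k-z_k$, and
$$E=\sum_{k=1}^Mc_kX_k^+,\qquad B=\max_{k}c_kX_k^+ ,\qquad\text{so that}\quad E/M\le B\le E .$$

We first give an estimate that does not involve the dimension.

\begin{proposition}\label{pA}
With $\Delta_k:=\Phi(z_k)-\ell_{k+1}(z_k)\ge0$ for $1\le k<M$, we have
$$X+\frac18\sum_{k=1}^Mc_k\big(\|w_k\|^2+\|d_k\|^2\big)+\sum_{k=1}^{M-1}c_k\Delta_k\le E .$$
\end{proposition}
\begin{proof}
By \eqref{defect}, $\Phi(z_k)=\ell_k(y_k)+X_k-\frac14\|w_k\|^2-\frac14\|d_k\|^2$. Since $A_ky_k=A_{k-1}z_{k-1}+kv_k$,
$$A_k\ell_k(y_k)=A_{k-1}\ell_k(z_{k-1})+k\ell_k(0)+k\ip{w_k}{v_k}.$$
Here $A_0=0$, and $\ell_k(z_{k-1})=\Phi(z_{k-1})-\Delta_{k-1}$ for $k\ge2$. Summing and dividing by $A_M$ gives
\begin{equation}\label{e1}
\Phi(z_M)-\ell(0)+\frac14\sum_kc_k\big(\|w_k\|^2+\|d_k\|^2\big)+\sum_{k<M}c_k\Delta_k=\sum_kc_kX_k+\sum_ka_k\ip{w_k}{v_k}.
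\end{equation}
From $b_kv_k=-s_{k-1}$ we get
$$k\ip{w_k}{v_k}=\frac{\|s_{k-1}\|^2-\|s_k\|^2+k^2\|w_k\|^2}{2b_k}.$$
For $k\ge2$ we also have $(b_{k-1}^{-1}-b_k^{-1})\|s_{k-1}\|^2\ge(b_k-b_{k-1})\|v_k\|^2=100a_k\|v_k\|^2$. Sum by parts, using $v_1=0$, $b_M=200$ and $k^2/(2b_k)\le A_k/8$:
\begin{equation}\label{e2}
\sum_ka_k\ip{w_k}{v_k}\le-\frac\Lambda4\|w\|^2-\frac1{2\Lambda}\sum_ka_k\|v_k\|^2+\frac18\sum_kc_k\|w_k\|^2 .
\end{equation}
Finally, $A_kz_k=A_{k-1}z_{k-1}+kv_k-A_kd_k$ implies
\begin{equation}\label{zk}
A_kz_k=\sum_{k'=1}^k(k'v_{k'}-A_{k'}d_{k'}),\qquad\text{in particular}\quad z_M=\sum_ka_kv_k-\sum_kc_kd_k .
\end{equation}
As $\sum c_k\le M$ and $M/(2\Lambda)\le1/8$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{e3}
\frac1{4\Lambda}\|z_M\|^2\le\frac1{2\Lambda}\sum_ka_k\|v_k\|^2+\frac18\sum_kc_k\|d_k\|^2 .
\end{equation}
Adding \eqref{e1}, \eqref{e2} and \eqref{e3} proves the claim.
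\end{proof}

Proposition \ref{pA} allows the defect to grow by a factor of order $M$ at each level, which is the usual accumulation. We now show that such growth needs a width within a fixed power of $M$ of $\sqrt E$.

\begin{proposition}\label{pB}
There is an absolute constant $C_1\ge1$ with the following property. If $X>0$ and no $\omega_r$ lies in $[M^{-10}\sqrt E,\,M^{10}\sqrt E]$, then $X\le C_1B\ln M$.
\end{proposition}
\begin{proof}
\emph{Step 1: crude bounds.} Since $X>0$, Proposition \ref{pA} and \eqref{weights} give $E>0$ and
\begin{equation}\label{crude}
\|w_k\|,\ \|d_k\|,\ \|w\|\le3M\sqrt E,\qquad \Delta_k\le M^2E,\qquad \|v_k\|,\ \|z_k\|\le M^3\sqrt E .
\end{equation}
The last two bounds use $b_kv_k=-s_{k-1}$ and \eqref{zk}. Let $\Gamma=\Phi-\ell\ge0$. By \eqref{defect}, $\Gamma(z_M)\le X+\|w\|\|z_M\|=O(M^4E)$. For $1\le k<M$, the inequality $\ell_{k+1}(z_M)\le\Phi(z_M)$ gives
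$$\Gamma(z_k)\le\Delta_k+\Gamma(z_M)+\ip{w_{k+1}-w}{z_k-z_M}=O(M^4E).$$
The random variable $\Phi(z_k)-\ell_*(z_k)$ is nonnegative with mean $\Gamma(z_k)$, so $\Ex|\ell_*(z_k)-\ell(z_k)|\le2\Gamma(z_k)$. Therefore, for $1\le k\le M$,
\begin{equation}\label{cross}
\Ex|\ip{\xi}{z_k-z_M}|\le2\Gamma(z_k)+2\Gamma(z_M)+|\ip{w}{z_k-z_M}|=O(M^4E).
\end{equation}

\emph{Step 2: an orthogonal splitting.} Let $r\in\{0,\dots,n\}$ be the number of widths larger than $M^{10}\sqrt E$. Then $\omega_{r+1}<M^{-10}\sqrt E$. Choose an $r$-dimensional subspace $U$ with $\Ex\dist(\xi,U)=\omega_{r+1}$, and write $x^U$ and $x^\perp$ for the components of $x$ in $U$ and $U^\perp$. Conditioning on the $k$-th child shows that $a_k\|w_k^\perp\|\le\omega_{r+1}$.

If $r\ge1$ and $x\in U$ is a unit vector, testing the definition of $\omega_r$ on the orthogonal complement of $x$ in $U$ gives $\omega_r\le\omega_{r+1}+\Ex|\ip{\xi}{x}|$. Hence, for $r\ge1$ and every $x\in\R^n$,
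$$(\omega_r-\omega_{r+1})\|x^U\|\le\Ex|\ip{\xi}{x}|+\omega_{r+1}\|x\| .$$
Apply this to $x=z_k-z_M$ and use \eqref{crude} and \eqref{cross}. With $\zeta:=z_M^U$, we obtain
\begin{equation}\label{split}
\|z_k^U-\zeta\|=O(M^{-6}\sqrt E),\qquad\|w_k^\perp\|\le M^{-8}\sqrt E\qquad(1\le k\le M).
\end{equation}
For $r=0$ the first bound is trivial.

\emph{Step 3: the defects of the children.} Put $b_{M+1}=200$ and $v_{M+1}=-s_M/200=-\Lambda w/2$. Define
$$t_k=v_k^U-\zeta,\qquad\hat d_k=\frac{2t_k}{k+1},\qquad e_k=\Phi(z_k)-\ell_k(z_k)\ge0,$$
and the quadratic form
$$q(w,d)=\tfrac14\|w\|^2+\tfrac14\|d\|^2-\ip wd=\tfrac14\|w-2d\|^2-\tfrac34\|d\|^2 .$$
Then $X_k=e_k+q(w_k^U,d_k^U)+q(w_k^\perp,d_k^\perp)$. The definition of $y_k$ and \eqref{split} give $\|d_k^U-\hat d_k\|=O(M^{-6}\sqrt E)$; for $k=1$ the point $z_0$ has coefficient zero. By \eqref{crude}, replacing $d_k^U$ by $\hat d_k$ and $w_k^\perp$ by $0$ changes the expression for $X_k$ by $O(M^{-5}E)$. This is at most $B$ for $M\ge M_0$. As $X_k\le B/c_k$, it follows that
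\begin{equation}\label{child}
e_k+\tfrac14\|w_k^U-2\hat d_k\|^2+\tfrac14\|d_k^\perp\|^2\le\frac{2B}{c_k}+\tfrac34\|\hat d_k\|^2 .
\end{equation}
In particular,
\begin{equation}\label{child2}
\max\{\|w_k^U-2\hat d_k\|,\ \|d_k^\perp\|\}\le\sqrt{8B/c_k}+\sqrt3\,\|\hat d_k\| .
\end{equation}

\emph{Step 4: contraction in $U$.} For $1\le k\le M$, the identity $b_{k+1}v_{k+1}=b_kv_k-kw_k$ gives
$$b_{k+1}t_{k+1}=\Big(b_k-\frac{4k}{k+1}\Big)t_k-k(w_k^U-2\hat d_k)-(b_{k+1}-b_k)\zeta .$$
We have $(4-2\sqrt3)\frac k{k+1}\ge\frac14$, $k^2/c_k\le2M^2$ and $0\le b_{k+1}-b_k\le200/M$. Thus \eqref{child2} implies
$$b_{k+1}\|t_{k+1}\|\le\big(b_k-\tfrac14\big)\|t_k\|+4M\sqrt B+\frac{200}M\|\zeta\| .$$
Set $\varrho=1-\frac1{800}$ and $\Theta=32M\sqrt B+1600\|\zeta\|/M$. Since $100\le b_k\le b_{k+1}\le200$, we get $\|t_{k+1}\|\le\varrho\|t_k\|+(1-\varrho)\Theta$. As $t_1=-\zeta$,
\begin{equation}\label{tk}
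\|t_k\|\le\varrho^{k-1}\|\zeta\|+\Theta\qquad(1\le k\le M+1).
\end{equation}
Consequently $\|t_M\|$, $\|t_{M+1}\|$ and $\sum_ka_k\|t_k\|$ are all $O(\Theta)$. Moreover, $\sum_{k\ge1}\varrho^{k-1}/(k+1)\le\frac12+\ln800<7.2$, so
\begin{equation}\label{transient}
\frac34\sum_ka_k\|\hat d_k\|^2\le\frac6{A_M}\sum_{k=1}^M\frac{\varrho^{k-1}\|\zeta\|^2+\Theta^2}{k+1}\le\frac{44}{A_M}\|\zeta\|^2+O\Big(\frac{\Theta^2\ln M}{M^2}\Big).
\end{equation}

\emph{Step 5: the defect of the call.} By \eqref{defect},
\begin{equation}\label{three}
X=\Gamma(z_M)+\frac1\Lambda q(-2v_{M+1}^U,-\zeta)+\frac1\Lambda q(-2v_{M+1}^\perp,-z_M^\perp).
\end{equation}
We bound the three terms in turn. From $\ell_M(z_k)\le\Phi(z_k)$ we get
$$\Phi(z_M)-\ell_k(z_M)\le e_M+e_k+\ip{w_M-w_k}{z_M-z_k}.$$
The inner product is $O(M^{-5}E)=O(B)$ by \eqref{crude} and \eqref{split}. Average with the weights $a_k$ and use \eqref{child}, \eqref{transient}, $a_k/c_k=2/(k+1)$ and $B\le\Theta^2/M^2$. This gives
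$$\Gamma(z_M)\le\frac{44}{A_M}\|\zeta\|^2+O\Big(\frac{\Theta^2\ln M}{M^2}\Big).$$
The second term of \eqref{three} equals
$$\frac1\Lambda\Big(\|t_{M+1}\|^2-\frac34\|\zeta\|^2\Big)=-\frac{75}{A_M}\|\zeta\|^2+O\Big(\frac{\Theta^2}{M^2}\Big).$$
For the third term, \eqref{split} gives $\|v_k^\perp\|\le M^{-6}\sqrt E\le\Theta$ for all $k\le M+1$. Since $c_k\hat d_k=a_kt_k$, \eqref{zk} and \eqref{child2} give
$$\|z_M^\perp\|\le\Theta+M\sqrt{8B}+\sqrt3\sum_ka_k\|t_k\|=O(\Theta).$$
So the third term is $O(\Theta^2/M^2)$. Altogether,
$$X\le-\frac{31}{A_M}\|\zeta\|^2+O\Big(B\ln M+\frac{\ln M}{M^4}\|\zeta\|^2\Big).$$
For $M\ge M_0$ the total coefficient of $\|\zeta\|^2$ is negative, which finishes the proof.
\end{proof}

Let $K:=400C_1\ln M$. We say that a call with $X>0$ is \emph{critical} if $S_r\in[M^{-20},M^{23}]$ for some $r$. The next result says that a large amplification can occur only at a critical call, and that it is paid for by a smaller normalized width in a child.

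\begin{proposition}\label{pC}
Suppose $X>0$, and fix $r\in\{1,\dots,n+1\}$. There are a child $k$ and a number $\gamma\in[1,2M]$ such that
$$X\le K\gamma X_k\qquad\text{and}\qquad S_{r,k}\le\frac K\gamma S_r ,$$
where $S_{r,k}=\omega_{r,k}^2/X_k$ is the value of $S_r$ for that child. If the call is not critical, one can take $\gamma=1$.
\end{proposition}
\begin{proof}
First suppose $X\le C_1B\ln M$. Take $\gamma=1$ and $k$ with $c_kX_k=B$. Then $X\le KX_k$. By \eqref{concave} and \eqref{weights},
$$S_{r,k}\le\frac{\omega_r^2}{a_k^2X_k}\le\frac{100\Lambda\omega_r^2}{B}\le KS_r .$$

Now suppose $X>C_1B\ln M$. Then $E/M\le X\le E$, and Proposition \ref{pB} provides $r'$ with $M^{-20}\le\omega_{r'}^2/E\le M^{20}$. Since $1\le\Lambda\le M^2$, we have $S_{r'}\in[M^{-20},M^{23}]$, so the call is critical.

Put $\pi_k=c_kX_k^+/E$. The indices with $\pi_k\ge1/(2M)$ have total weight at least $1/2$. By \eqref{concave}, one of them satisfies $a_k\omega_{r,k}\le2\pi_k\omega_r$. Take this $k$ and $\gamma=1/\pi_k$. Then $X\le E=\gamma c_kX_k\le\gamma X_k$, and
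$$S_{r,k}\le\frac{4\pi_k^2\omega_r^2}{a_k^2X_k}\le\frac{400\Lambda\pi_k^2\omega_r^2}{c_kX_k}=\frac{400}\gamma\cdot\frac{\Lambda\omega_r^2}E\le\frac K\gamma S_r .\qquad\qedhere$$
\end{proof}

For $\eta\in(0,1)$, let $M_\eta$ be the least integer $M\ge M_0$ with $(400C_1\ln M)^2\le M^\eta$.

\begin{theorem}\label{main}
Let Assumption \ref{aO} hold, and let $h\le1/L$, $M\ge M_0$ and $N=M^D$. The output of Algorithm \ref{alg1} satisfies, for every $x\in\operatorname{dom}F$,
\begin{equation}\label{bound}
\Phi(x^N)-\Phi(x)\le\frac{200^D\|x_0-x\|^2}{hN^2}+K^{2D}M^{45n}\delta .
\end{equation}
In particular, if $M=M_\eta$ and Assumption \ref{aR} holds, then
\begin{equation}\label{bound2}
u_0(x^N)\le\mathcal E(x^N)\le N^\eta\Big(\frac{R^2}{hN^2}+M_\eta^{45n}\delta\Big).
\end{equation}
\end{theorem}
\begin{proof}
We show that the defect $X$ of the root is at most $K^{2D}M^{45n}\delta$. We may assume $X>0$.

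We construct a path from the root to a leaf while keeping an index $r$, initially $n+1$. At a call of positive level, first check whether $S_{r'}\le M^{23}$ for some $r'<r$. If so, replace $r$ by the least such $r'$. Then move to the child given by Proposition \ref{pC} for the current $r$, with $\gamma=1$ if the call is not critical. All defects on the path are positive. By \eqref{leaf},
\begin{equation}\label{path}
X\le K^D\delta\prod\gamma ,
\end{equation}
where the product runs over the $D$ moves.

Group the moves into stages according to the value of $r$ that they use. Whenever a move is made, $S_{r'}>M^{23}$ for all $r'<r$. If the call is critical, some $r'\ge r$ must therefore have $S_{r'}\ge M^{-20}$. Since the widths are ordered, $S_r\ge M^{-20}$ at such a call. As $S_{n+1}=0$, the stage with $r=n+1$ contains no critical call, and all its factors $\gamma$ equal $1$.

Consider a stage with $r\le n$ that has $J$ moves and contains a critical call. At its first call $S_r\le M^{23}$, and at its last critical call $S_r\ge M^{-20}$. Each move between these two calls multiplies $S_r$ by at most $K/\gamma$. So the factors $\gamma$ of those moves have product at most $K^JM^{43}$. The move out of the last critical call has $\gamma\le2M$, and later moves in the stage have $\gamma=1$. The stage thus contributes at most $K^JM^{45}$ to the product in \eqref{path}. There are at most $n$ such stages, which proves the bound on $X$.

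Finally, let $\ell$ and $w$ belong to the root. By \eqref{defect},
$$\Phi(x^N)-\Phi(x)\le\Phi(x^N)-\ell(x_0)+\ip w{x_0-x}\le X-\frac{h_D}4\|w\|^2+\ip w{x_0-x}\le X+\frac{\|x_0-x\|^2}{h_D}.$$
Since $h_D\ge hN^2/200^D$, this gives \eqref{bound}. For $M=M_\eta$ we have $200^D\le K^{2D}\le N^\eta$, and Lemma \ref{merit} gives \eqref{bound2}.
\end{proof}

\section{Nested extrapolation for nonsmooth multiobjective optimization}

We now assume that each $f_i$ in \eqref{mop} is $G$-Lipschitz on $\R^n$. In the subproblem \eqref{sub} we use
\begin{equation}\label{lin}
l_i(x;y)=f_i(y)+\ip{\xi_i}{x-y},\qquad \xi_i\in\partial f_i(y)\text{ arbitrary}.
\end{equation}
For every $h>0$,
$$0\le f_i(x)-l_i(x;y)\le2G\|x-y\|\le\frac1{2h}\|x-y\|^2+2hG^2 .$$
Thus, as observed in \cite{DGN}, Assumption \ref{aO} holds with
\begin{equation}\label{dl}
L=1/h,\qquad\delta=2hG^2 .
\end{equation}

A smoothing function may still be used, and it may be arbitrarily fine. Let $\tilde f_i(\cdot,\mu)$ be convex and differentiable with $|\tilde f_i(\cdot,\mu)-f_i|\le\kappa\mu$, as in \cite{H}. Its tangent plane at $y$, lowered by $\kappa\mu$, is a minorant of $f_i$, so its slope has norm at most $G$. It satisfies Assumption \ref{aO} with $L=1/h$ and $\delta=2hG^2+2\kappa\mu$. Hence any parameters $\mu=O(h)$ give the same order of convergence as \eqref{lin}.

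\begin{algorithm}[H]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Proximal subgradient method with nested extrapolation}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\operatorname{dom}F$, $\eta\in(0,1)$ and $\tau>0$.
\FOR{$D=1,2,\dots$}
\STATE Run Algorithm \ref{alg1} from $x_0$ with $M=M_\eta$, $h=\tau/M^D$ and the models \eqref{lin}.
\ENDFOR
\ENSURE After $k\ge M_\eta$ subproblems in total, the output $\hat x_k$ of the last completed run.
\end{algorithmic}
\end{algorithm}

\section{Convergence rate of Algorithm \ref{alg2}}

Algorithm \ref{alg2} needs no line search, and its coefficients do not depend on $G$, $R$ or $n$.

\begin{theorem}\label{nonsmooth}
Let each $f_i$ be $G$-Lipschitz and let Assumption \ref{aR} hold. Then, for $k\ge M_\eta$,
\begin{equation}\label{rate}
u_0(\hat x_k)\le\mathcal E(\hat x_k)\le2M_\eta\Big(\frac{R^2}\tau+2\tau M_\eta^{45n}G^2\Big)\frac1{k^{1-\eta}} .
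\end{equation}
In particular, if $\tau=R/G$ and $n\le\eta\ln k/(45\ln M_\eta)$, then $\mathcal E(\hat x_k)\le6M_\eta GR\,k^{-1+2\eta}$.
\end{theorem}
\begin{proof}
Let $N$ be the length of the last completed run. Substituting \eqref{dl} and $h=\tau/N$ in \eqref{bound2} gives
$$\mathcal E(\hat x_k)\le\big(R^2/\tau+2\tau M_\eta^{45n}G^2\big)N^{-1+\eta}.$$
The next run is unfinished, so summing the geometric lengths gives $k\le2M_\eta N$. This proves \eqref{rate}. The restriction on $n$ means that $M_\eta^{45n}\le k^\eta$.
\end{proof}

The same argument covers H\"older gradients. Suppose $\|\nabla f_i(x)-\nabla f_i(y)\|\le L_\nu\|x-y\|^\nu$ with $0<\nu<1$, and put $\rho=R/N$. Since $t^{1+\nu}\le\rho^{\nu-1}t^2+\rho^{1+\nu}$ for $t\ge0$, Assumption \ref{aO} holds with $L=2L_\nu\rho^{\nu-1}$ and $\delta=L_\nu\rho^{1+\nu}$. With $h=1/L$, \eqref{bound2} becomes
$$\mathcal E(x^N)\le3M_\eta^{45n}L_\nu R^{1+\nu}N^{-(1+\nu)+\eta}.$$
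For $\eta<(1-\nu)/2$, this exponent is better than the optimal dimension-free exponent $(1+3\nu)/2$; see \cite{N15}.

Because the coefficients are fixed, the method acts separately on orthogonal blocks without having to identify them. This gives a bound that does not depend on $n$.

\begin{theorem}\label{blocks}
Let $m=1$ and $g_1=0$, let $f_1$ be $G$-Lipschitz, and let Assumption \ref{aR} hold. Suppose $\R^n$ is the orthogonal sum of subspaces $V_b$ of dimension at most $n_0$, with orthogonal projections $P_b$, and
$$f_1(x)=\sum_b\phi_b(P_bx)$$
for convex functions $\phi_b:V_b\to\R$. Then \eqref{rate} holds with $n_0$ in place of $n$. The algorithm uses only subgradients of $f_1$ and is not given the subspaces.
\end{theorem}
\begin{proof}
We have $\partial f_1(x)=\sum_b\partial\phi_b(P_bx)$. Let $G_b$ be the supremum of the norms of the subgradients of $\phi_b$. The components $P_bx$ can be chosen independently, so $\sum_bG_b^2\le G^2$.

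A call of level $0$ returns $(y-h\xi,\xi)$ with $\xi\in\partial f_1(y)$, and all other operations are linear combinations with fixed scalar coefficients. Hence the projection of a run onto $V_b$ is a run of Algorithm \ref{alg1} for $\phi_b$, with the subgradients $P_b\xi$. By \eqref{bound} and \eqref{dl},
$$\phi_b(P_bx^N)-\phi_b(P_bx^*)\le N^\eta\Big(\frac{\|P_b(x_0-x^*)\|^2}{hN^2}+2hM_\eta^{45n_0}G_b^2\Big).$$
Sum over $b$ and conclude as in Theorem \ref{nonsmooth}.
\end{proof}

\section{Lower Bounds}

We close with two results for $m=1$ and $g_1=0$, writing $f=f_1$. By Proposition \ref{fixed}, the first one applies to Algorithm \ref{alg1}. It shows that the exponent in Theorem \ref{nonsmooth} is optimal in this class of methods, up to $\eta$.

\begin{theorem}\label{lower}
Fix $G,R>0$ and $N\ge1$. Consider a method that receives $\xi_t\in\partial f(y^t)$ at points $y^t\in x_0+\operatorname{span}\{\xi_1,\dots,\xi_{t-1}\}$ and returns $x_0-\sum_{t=1}^N\theta_t\xi_t$, where the weights $\theta_t\ge0$ are fixed in advance. Let $\varepsilon$ be its worst-case error over all choices of subgradients and all convex $G$-Lipschitz $f:\R\to\R$ with a minimizer within distance $R$ of $x_0$. Then $\varepsilon\ge GR/(\sqrt8\,N)$.
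\end{theorem}
\begin{proof}
Take $x_0=0$, and put $T_t=\sum_{t'>t}\theta_{t'}$ and $\beta=\varepsilon/G^2$. Fix $t$ and $a\in(0,G]$, and let $f(x)=\max\{Gx,-ax\}$. Let the oracle answer $0$ to the first $t-1$ queries and $G$ to the $t$-th. This is admissible because all these queries are at $0$. Later answers are at least $-a$, so the output is at most $-G\theta_t+aT_t$. Hence
$$\varepsilon\ge a(G\theta_t-aT_t).$$
Choose $a=G$ if $\theta_t>2T_t$, and $a=G\theta_t/(2T_t)$ if $0<\theta_t\le2T_t$. In every case $\theta_t\le2\beta+2\sqrt{\beta T_t}$. Thus $\sqrt{T_{t-1}}\le\sqrt{T_t}+\sqrt{2\beta}$, and so $T_0\le2\beta N^2$.

Now let $f(x)=a|x-R|$ with $a=G/(\sqrt2\,N)$. The output is at most $aT_0$, so
$$\varepsilon\ge aR-a^2T_0\ge\frac{GR}{\sqrt2\,N}-\varepsilon .\qquad\qedhere$$
\end{proof}

The second result shows that Theorem \ref{main} fails for the extrapolation term \eqref{two}.

\begin{proposition}\label{plane}
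There is an absolute constant $c>0$ with the following property. For all $\alpha\ge3$, $N\ge2$ and $\delta>0$, there are a convex quadratic $f$ on $\R^2$ and an oracle satisfying Assumption \ref{aO} with $L=1$ such that the iteration \eqref{two}, $x_{k+1}=p_1(y_k)$, started with $x_{-1}=x_0$ at the minimizer, has $f(x_N)-\min f\ge cN\delta$.
\end{proposition}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $\omega=N^{-1/2}$, $f(x)=\frac{\omega^2}2|x|^2$ and $x(t)=a\omega^2t^2e^{\mathrm i\omega t}$, where $a>0$. On $[0,N]$, differentiation gives
$$|x''+\omega^2x|=O(a\omega),\qquad|x'''|=O(a\omega),\qquad|x'(t)|\le3a\omega t .$$
Set $x_{-1}=0$ and $x_k=x(k)$ for $0\le k\le N$. Define $y_k$ by \eqref{two}, and let $\xi_k=y_k-x_{k+1}$. For $1\le k<N$,
$$|\xi_k-\omega^2y_k|\le|x_{k+1}-2x_k+x_{k-1}+\omega^2x_k|+\Big(\frac3k+\omega^2\Big)|x_k-x_{k-1}|\le Ca\omega$$
with an absolute constant $C\ge1$. The final bound also holds for $k=0$, since $y_0=0$ and $|\xi_0|=a\omega^2$.

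Let the $k$-th answer of the oracle be $l(x;y_k)=\ip{\xi_k}x-|\xi_k|^2/(2\omega^2)$. Then
$$0\le f(x)-l(x;y_k)=\frac{|\omega^2x-\xi_k|^2}{2\omega^2}\le\omega^2|x-y_k|^2+C^2a^2 .$$
Since $\omega^2\le1/2$, these answers are admissible for $a=\sqrt\delta/C$. They generate the prescribed iterates, and $f(x_N)=a^2N/2=N\delta/(2C^2)$.
\end{proof}

For general Lipschitz convex objectives, fixed coefficients therefore improve on $N^{-1/2}$ when $n$ is at most a small constant times $\ln N$, and cannot do so when $n>N$. We have not determined where between these dimensions the transition lies, nor whether the factor $N^\eta$ can be removed.

\end{document}
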